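# On Privacy Amplification in Non-coherent Wireless Federated Learning: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the local differential privacy guarantee that Seif, Şahin, Poor and Goldsmith state for over-the-air majority vote against a server with perfect channel knowledge. We show that their main theorem is false as stated, so it has no proof at full strength. We then prove a corrected version for the same scheme and the same adversary. Under Rayleigh fading, once the number of users $K$ passes a polylogarithmic threshold, the leakage is $\mathcal O(1/\sqrt K)$ with high probability over the channel, with an explicit leading constant. The proof uses two short lemmas and no linearization of the quantizer. Its main step shows that the signs sent by the other users contain a Gaussian noise component, up to a negligible error. For independently fading subcarriers and sufficiently many model parameters, we recover the original formula with probability tending to one as $K$ grows.**

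***Index Terms*—Wireless federated learning, differential privacy, majority vote, over-the-air computation, Rayleigh fading.**

## I. Introduction

In wireless federated learning with over-the-air computation (OAC), the parameter server (PS) observes only a superposition of the users' signals. The randomness added by one user can therefore protect the others. For analog transmission with aligned channels, Seif, Tandon and Li [2] showed that the per-user leakage decays as $1/\sqrt K$. Seif, Şahin, Poor and Goldsmith [1] proposed a non-coherent scheme in which each user sends the signs of a noisy gradient by frequency-shift keying (FSK). Their main result [1, Theorem 1] asserts the same decay, even if the PS has perfect channel state information (CSI). It is supported by a sketch based on Bussgang's decomposition, and we know of no complete proof or correction in the literature.

Several nearby settings are well understood. Jin et al. [3] analyze the sign of a Gaussian-perturbed gradient for a single user. Sums of randomized bits with equal weights are covered by the shuffle model [4]–[6], from which we borrow the idea of treating each user's report as occasionally independent of the data. Those analyses rely on anonymity, whereas known fading coefficients give each user a distinct signature. Liu, Yan and Zhang [7] show that a multi-antenna PS can exploit such signatures by linear combining, and our first counterexample is in the same spirit. Frey, Bjelaković and Stańczak [8] use channel resolvability to make a jamming signal look like noise in OAC. Our proof has a similar aim. It uses the two-copy second-moment method for random projections, as in Diaconis and Freedman [9], and the classical device of splitting a common component off a distribution [10].

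We address two questions: (1) *Does the guarantee of [1] hold as stated? If not,* (2) *does superposition still give $\mathcal O(1/\sqrt K)$ leakage against a PS with perfect CSI?*

**Main contributions:** The answer to the first question is no (Theorem 1), so we do not prove [1, Theorem 1] in its stated generality. The answer to the second is yes (Theorem 2), with three qualifications. The guarantee holds for most channels rather than all, $K$ must exceed a threshold that depends on the signal-to-noise ratio (SNR), and the bound depends on how biased the other users' signs can be. Each qualification corresponds to one of our counterexamples. Corollary 1 gives a regime in which the original formula is valid. Apart from basic properties of differential privacy, the proofs use only three textbook concentration inequalities. We do not treat the convergence results of [1].

## II. Problem Statement & System Model

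### A. Wireless channel model

We consider one communication round with $K$ users and $d$ model parameters. The PS receives

$$y_s=\sum_{j=1}^K h_{j,s}x_{j,s}+m_s,\qquad s=1,\dots,2d, \tag{1}$$

where the noises $m_s\sim\mathcal{CN}(0,\sigma_m^2)$ are independent and $\sigma_m>0$. The PS knows $\mathbf y=(y_s)$ and $\mathbf H=(h_{j,s})$.

**Assumption 1.** *(Rayleigh fading) The rows of $\mathbf H$ are i.i.d. circularly symmetric complex Gaussian vectors with unit-variance entries. The correlation across subcarriers is arbitrary.*

### B. Federated learning model

User $j$ computes a stochastic gradient $\mathbf g_j$, clipped so that $\|\mathbf g_j\|\le C$, where $C>0$ and all vector norms are Euclidean. It forms the signs

$$S_{j,i}=\operatorname{sign}(g_{j,i}+n_{j,i}),\qquad n_{j,i}\sim\mathcal N(0,\sigma_j^2)\ \text{independent}.$$

It sends $(x_{j,2i-1},x_{j,2i})=(\sqrt{E_s},0)$ if $S_{j,i}=1$, and $(0,\sqrt{E_s})$ otherwise. Let $\Phi$ be the standard normal distribution function, and put

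$$\mathrm{SNR}\triangleq E_s/\sigma_m^2,\qquad \gamma_j\triangleq\sqrt{2/(\pi\sigma_j^2)},\qquad \beta_j\triangleq\Phi(-C/\sigma_j),\qquad c_\delta\triangleq\sqrt{2\log(1.25/\delta)}.$$

Given the gradients, the signs are independent. Each $S_{j,i}$ takes either value with probability at least $\beta_j$, and its mean $2\Phi(g_{j,i}/\sigma_j)-1$ is $\gamma_j$-Lipschitz in $g_{j,i}$.

**Definition 1.** *(Local differential privacy, LDP [1], [11]) For a given $\mathbf H$, the scheme is $(\epsilon,\delta)$-LDP for user $k$ if, for any two datasets $\mathcal D_k,\mathcal D_k'$, any fixed datasets of the other users, and any measurable set $\mathcal E$,*

$$\Pr(\mathbf y\in\mathcal E\mid\mathbf H,\mathcal D_k')\le e^\epsilon\Pr(\mathbf y\in\mathcal E\mid\mathbf H,\mathcal D_k)+\delta.$$

This inequality is preserved by post-processing and by averaging over variables whose law does not depend on user $k$'s data.

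Theorem 1 of [1] asserts $(\epsilon_k^\star,\delta)$-LDP with

$$\epsilon_k^\star=\frac{2\gamma_k|h_{k,\max}|\sqrt{E_s}\,C\,c_\delta}{\sqrt{E_s\sum_{j=1}^K|h_{j,\min}|^2(\gamma_j^2\sigma_j^2+\sigma_d^2)+\sigma_m^2}}. \tag{2}$$

Here the maximum and minimum are over subcarriers, and $\sigma_d^2$ is the variance of the quantization distortion. Since $\gamma_j^2\sigma_j^2=2/\pi$, every value of $\sigma_d^2\ge0$ gives

$$\epsilon_k^\star\le\bar\epsilon_k\triangleq\frac{|h_{k,\max}|}{\sqrt{\sum_{j}|h_{j,\min}|^2}}\cdot\frac{2Cc_\delta}{\sigma_k}, \tag{3}$$

which is the level asserted in [1, Corollary 1].

## III. Main Results & Discussions

We first refute (2) and (3). We then state the corrected guarantee, prove it, and compare it with (2).

### A. Counterexamples to the stated guarantee

**Theorem 1.** *(Failure of the worst-case guarantee) Fix any $d\ge1$, and let $C=\sigma_k=1$, $E_s=2$ and $\delta=10^{-3}$. In each of the following cases $\bar\epsilon_k<1$, but the scheme is not $(1,\delta)$-LDP for user $k$.*

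*(a) $K\ge60$, all $\sigma_j=1$, $\sigma_m^2=0.01$, and on every subcarrier $h_{k,s}=\sqrt{-1}$ and $h_{j,s}=1$ for $j\ne k$.*

*(b) With probability at least $0.95$ over i.i.d. $\mathcal{CN}(0,1)$ coefficients, when all $\sigma_j=1$, $K$ is large, and $\sigma_m>0$ is small enough given $K$.*

*(c) With probability at least $0.95$ over i.i.d. $\mathcal{CN}(0,1)$ coefficients, when $\sigma_m^2=0.01$, $K$ is large, and the $\sigma_j>0$ with $j\neq k$ are small enough given $K$.*

**Remark 1.** *Bussgang's distortion term is uncorrelated with the quantizer input, but it is a deterministic function of that input. It therefore cannot be counted as independent Gaussian noise, as it is in (2).*

*Proof:* Let user $k$'s two datasets give the gradients $\pm\mathbf e_1$, and let all other gradients be $\mathbf e_1$. One data point per user and a linear loss achieve this.

Suppose the PS can guess $S_{k,1}$ with error probability at most $0.1$ under both datasets. Its guess is then $+1$ with probability at least $\Phi(1)-0.1>0.74$ under one dataset, and at most $\Phi(-1)+0.1<0.26$ under the other. Since $0.26e+\delta<0.74$, this violates $(1,\delta)$-LDP.

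In case (a), $\bar\epsilon_k<7.56/\sqrt K<1$. In cases (b) and (c), $\bar\epsilon_k\to0$ in probability as $K\to\infty$, by the law of large numbers. It remains to construct the guess.

(a) We have $\operatorname{Im}y_1=\sqrt2\cdot\mathbf 1\{S_{k,1}=1\}+\mathcal N(0,0.005)$. Thresholding at $1/\sqrt2$ errs with probability $\Phi(-10)$.

(b) The $2^K$ subset sums of $h_{1,1},\dots,h_{K,1}$ are almost surely distinct. Nearest-point decoding of $y_1$ thus recovers every $S_{j,1}$, with error probability tending to zero as $\sigma_m\to0$.

(c) Choose the $\sigma_j$ so that $\sum_{j\ne k}\Phi(-1/\sigma_j)\le0.05$. The PS assumes that $S_{j,1}=1$ for all $j\ne k$, subtracts these signals from $y_1$, and decodes to the nearest point. It errs with probability at most $0.05+\Phi(-10|h_{k,1}|)$. This is below $0.1$ when $|h_{k,1}|\ge0.2$, an event of probability $e^{-0.04}>0.96$. ∎

### B. Local differential privacy analysis

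Let $\mathbf v_{j,i}\triangleq(h_{j,2i-1},-h_{j,2i})^T$, and let $\mathbf R_i$ be its covariance matrix. Define

$$\mathbf a_i\triangleq\mathbf R_i^{-1/2}\mathbf v_{k,i},\qquad \kappa\triangleq\max_i\|\mathbf a_i\|,$$

using the pseudo-inverse if $\mathbf R_i$ is singular. For flat fading, $\kappa=|h_{k,\max}|$. For independent subcarriers, $\kappa\le\sqrt2\,|h_{k,\max}|$.

**Theorem 2.** *(Corrected privacy guarantee) For each $\zeta>0$ there is a constant $A$, depending only on $\zeta$, with the following property. Let Assumption 1 hold, let $\delta\in(0,1/2]$ and $\eta\in(0,1)$, and suppose that*

$$\Lambda\triangleq\sum_{j\ne k}\beta_j\ge At^5,\qquad\text{where }\ t\triangleq\log\frac{60d(1+K\cdot\mathrm{SNR})}{\delta\eta}. \tag{4}$$

*Define*

$$\epsilon_k\triangleq(1+\zeta)\,\frac{2\gamma_k\,\kappa\sqrt{E_s}\,C\,c_\delta}{\sqrt{E_s\sum_{j\ne k}\beta_j+\sigma_m^2}}. \tag{5}$$

*Then, for all $\mathbf H$ outside a set of probability at most $\eta$, the scheme is $(\epsilon_k,\delta)$-LDP for user $k$ whenever $\epsilon_k\le1$.*

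**Remark 2.** *The exceptional set of channels does not depend on any user's data. The restriction on $\epsilon_k$ parallels the hypothesis $\epsilon<1$ of the Gaussian mechanism theorem [11, Theorem A.1], on which (2) is based.*

We use the following standard inequalities [12]. If $N$ is a sum of $n$ independent Bernoulli variables and $\theta\in(0,1)$, then

$$\Pr(N\le(1-\theta)\mathbb EN)\le e^{-\theta^2\mathbb EN/2},\qquad \Pr(N\le\mathbb EN-\theta n)\le e^{-2\theta^2n}. \tag{6}$$

If $Z$ is a mean-zero, $\mu$-Lipschitz function of a standard Gaussian vector, then for all real $\lambda$,

$$\mathbb Ee^{\lambda Z}\le e^{\lambda^2\mu^2/2}. \tag{7}$$

The first lemma says that a group of users sending fair signs usually produces Gaussian noise, even for an observer who knows their channels.

**Lemma 1.** *(Gaussian component) Let $r\ge1$ and $\tau>0$, and let the integer $L\ge1$ satisfy $L\ge64\log(1+L/\tau)$. Let $\mathbf u_j\sim\mathcal{CN}(0,\mathbf I_2)$, fair signs $S_j$, and $\mathbf z\sim\mathcal{CN}(0,2\tau\mathbf I_2)$ be independent, and set*

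$$\mathbf W=\frac{\sum_{j=1}^{2L}S_j\mathbf u_j+\mathbf z}{\sqrt{L+\tau}}.$$

*Given $\mathbf u=(\mathbf u_j)$, the law of $\mathbf W$ is within total variation distance $4e^{-r}$ of a mixture*

$$(1-T)\,\mathcal{CN}(0,2\mathbf I_2)+T\,Q.$$

*Here $T\in[0,1]$ and the distribution $Q$ depend only on $\mathbf u$, and $\mathbb ET\le A_0r^2/\sqrt L$ for an absolute constant $A_0$.*

*Proof:* Split the signs and the noise evenly, so that $\mathbf W$ is a sum of two independent halves. Let $q_1,q_2$ be their densities given $\mathbf u$. Given its signs instead, each half is $\mathcal{CN}(0,\mathbf I_2)$. Hence $\mathbb Eq_n(\mathbf x)=\varphi(\mathbf x)\triangleq\pi^{-2}e^{-\|\mathbf x\|^2}$ for $n=1,2$.

Take two copies of one half that share $\mathbf u$ but have independent signs and noise. Given the signs, they are jointly Gaussian with correlation $\rho=\sum_{j\le L}S_jS_j'/(L+\tau)$. Evaluating their joint density at $(\mathbf x,\mathbf x)$ gives

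$$\frac{\mathbb E\,q_n(\mathbf x)^2}{\varphi(\mathbf x)^2}=\mathbb E\,\frac{e^{2\|\mathbf x\|^2\rho/(1+\rho)}}{(1-\rho^2)^2}\le\mathbb E\big[(1+D)e^{2\|\mathbf x\|^2\rho}\big],\qquad D\triangleq(1-\rho^2)^{-2}-1.$$

We have $\mathbb Ee^{\lambda\rho}\le\cosh^L(\lambda/L)\le e^{\lambda^2/(2L)}$, so $\Pr(|\rho|>1/2)\le2e^{-L/8}$. Also $D\le4\rho^2$ when $|\rho|\le1/2$, and always $D^2\le(1+L/\tau)^4\le e^{L/16}$. Since $\mathbb E\rho^4\le3/L^2$, it follows that $\mathbb ED^2=\mathcal O(L^{-2})$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}\frac{q_n(\mathbf x)}{\varphi(\mathbf x)}\le e^{2\|\mathbf x\|^4/L}-1+\mathcal O(1/L)\,e^{4\|\mathbf x\|^4/L}.$$

Let $f_n\triangleq(1-q_n/\varphi)_+$. We use the last bound when $\|\mathbf x\|^4\le L$, and $f_n\le1$ otherwise, to obtain

$$\mathbb Ef_n(\mathbf x)^2=\mathcal O\big((1+\|\mathbf x\|^4)/L\big)\quad\text{for all }\mathbf x. \tag{8}$$

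Convolution turns this pointwise estimate into a uniform one. Let $\Gamma=\varphi*\varphi$ be the density of $\mathcal{CN}(0,2\mathbf I_2)$, and let $\psi$ be the density of $\mathcal{CN}(0,\mathbf I_2/2)$. Then $\varphi(\mathbf x)\varphi(\mathbf w-\mathbf x)=\Gamma(\mathbf w)\psi(\mathbf x-\mathbf w/2)$. Since $q_n\ge(1-f_n)\varphi\ge0$, and $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$,

$$(q_1*q_2)(\mathbf w)\ge\Gamma(\mathbf w)\Big[1-\int(f_1+f_2)(\mathbf x)\,\psi(\mathbf x-\mathbf w/2)\,d\mathbf x\Big].$$

For $\mathbf w$ in the ball $B=\{\|\mathbf w\|\le2\sqrt r\}$, we have $\psi(\mathbf x-\mathbf w/2)\le\psi^*(\mathbf x)\triangleq e^{-2(\|\mathbf x\|-\sqrt r)_+^2}$. The Cauchy–Schwarz inequality then gives $q_1*q_2\ge(1-T)\Gamma$ on $B$, where

$$T^2\triangleq\min\Big\{1,\int(f_1+f_2)^2\psi^*\Big\}.$$

In four real dimensions, $\int(1+\|\mathbf x\|^4)\psi^*=\mathcal O(r^4)$. So (8) yields $\mathbb ET^2=\mathcal O(r^4/L)$.

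Finally, let $Q$ be the normalization of the nonnegative remainder $q_1*q_2-(1-T)\Gamma\mathbf 1_B$, whose mass is at least $T$. Both $q_1*q_2$ and the mixture dominate $(1-T)\Gamma\mathbf 1_B+TQ$. This measure has mass at least $\int_B\Gamma\ge1-4e^{-r}$, by Markov's inequality and $\int e^{\|\mathbf w\|^2/4}\,\Gamma=4$. ∎

The second lemma says that, for random signs in strong Gaussian noise, the relevant sensitivity is that of their means. This is the source of the factor $\gamma_k$.

**Lemma 2.** *(Signs in Gaussian noise) Let $\alpha,\theta,\Delta>0$ and $\delta\in(0,1/2]$. Let $P_{\mathbf b}$ be the law of $\mathbf Y=\alpha\mathbf S+\mathbf G$, where $\mathbf S$ consists of independent signs with mean vector $\mathbf b\in(-1,1)^d$, and $\mathbf G\sim\mathcal N(0,\mathbf I_d)$ is independent of $\mathbf S$. If $\|\mathbf b'-\mathbf b\|\le\Delta$ and $\epsilon\triangleq e^\theta\alpha\Delta c_\delta\le1$, then for every measurable $\mathcal E$,*

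$$P_{\mathbf b'}(\mathcal E)\le e^\epsilon P_{\mathbf b}(\mathcal E)+0.6\,\delta+4dp,\qquad p\triangleq\Phi\Big(\alpha-\frac{\theta}{2\alpha}\Big).$$

*Proof:* Flipping $S_i$ multiplies the conditional density of $\mathbf Y$ by $\ell_i=e^{-2\alpha S_iG_i-2\alpha^2}$. Since $P_{\mathbf b}(\mathcal E)$ is affine in $b_i$,

$$\frac{\partial P_{\mathbf b}(\mathcal E)}{\partial b_i}=\mathbb E\Big[\frac{S_i}{2}(1-\ell_i)\,\mathbf 1_{\mathcal E}(\mathbf Y)\Big].$$

Put $\tilde\ell_i=\min(\ell_i,e^\theta)$ and $Z_i=\frac{S_i}2(\mathbb E\tilde\ell_i-\tilde\ell_i)$. We have $\mathbb E\ell_i=1$ and $\mathbb E(\ell_i-\tilde\ell_i)\le\mathbb E[\ell_i\mathbf 1\{\ell_i>e^\theta\}]=p$. Hence the derivative is within $p$ of $\mathbb E[Z_i\mathbf 1_{\mathcal E}(\mathbf Y)]$.

Let $Z=\sum_i(b_i'-b_i)Z_i$ and $\mu=e^\theta\alpha\Delta$. For each fixed $\mathbf S$, the variable $Z$ is a mean-zero, $\mu$-Lipschitz function of $\mathbf G$. Apply (7) and $x_+\le e^{\lambda x-1}/\lambda$ with $\lambda=c_\delta/\mu$. Since $\mu\le1\le c_\delta$,

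$$\mathbb E(Z-\epsilon)_+\le\frac{\mu}{e\,c_\delta}e^{-c_\delta^2/2}\le0.3\,\delta.$$

These bounds hold whatever the mean of $\mathbf S$ is. So for $x\in[0,1]$, the function $F(x)\triangleq P_{\mathbf b+x(\mathbf b'-\mathbf b)}(\mathcal E)$ satisfies

$$F'(x)\le\mathbb E[Z\mathbf 1_{\mathcal E}(\mathbf Y)]+2dp\le\epsilon F(x)+0.3\,\delta+2dp.$$

Integrating, and using $(e^\epsilon-1)/\epsilon\le2$, proves the claim. ∎

*Proof of Theorem 2:* By conditioning on the mini-batches, we may take all gradients to be deterministic. Define $\theta\in(0,1/2)$ by $e^\theta/(1-2\theta)=1+\zeta$, and set

$$\nu=\frac1{\mathrm{SNR}},\qquad M=\Big\lceil\frac t{\theta^2}\Big\rceil,\qquad L=\Big\lfloor\frac{(1-\theta)\Lambda}M\Big\rfloor,\qquad \tau=\frac\nu M,\qquad r=t+\log M.$$

With constants depending only on $\theta$, we have $M,r=\mathcal O(t)$ and $L=\Omega(At^4)$. Also $L/\tau\le K\cdot\mathrm{SNR}$. For $A$ large enough, therefore,

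$$\theta^2\Lambda\ge t,\qquad ML\ge(1-2\theta)\Lambda,\qquad L\ge64\log(1+L/\tau),\qquad A_0r^2/\sqrt L\le\theta. \tag{9}$$

(1) **Normalization.** Knowing $\mathbf H$, the PS equivalently observes, for each coordinate $i$,

$$\frac2{\sqrt{E_s}}\begin{pmatrix}y_{2i-1}\\y_{2i}\end{pmatrix}-\sum_j\begin{pmatrix}h_{j,2i-1}\\h_{j,2i}\end{pmatrix}=\sum_jS_{j,i}\mathbf v_{j,i}+\mathcal{CN}(0,4\nu\mathbf I_2).$$

For $j\ne k$, write $\mathbf v_{j,i}=\mathbf R_i^{1/2}\mathbf u_{j,i}$ with $\mathbf u_{j,i}\sim\mathcal{CN}(0,\mathbf I_2)$ independent over $j$. If $\mathbf R_i$ is singular, we draw the component of $\mathbf u_{j,i}$ in its kernel afresh. Let

$$\mathbf X_i=S_{k,i}\mathbf a_i+\sum_{j\ne k}S_{j,i}\mathbf u_{j,i}+\mathbf z_i,\qquad\mathbf z_i\sim\mathcal{CN}(0,2\nu\mathbf I_2).$$

Since $\mathbf R_i\preceq2\mathbf I_2$, the observation is obtained from $\mathbf R_i^{1/2}\mathbf X_i$ by adding independent Gaussian noise. It thus suffices to prove privacy when the $\mathbf X_i$ and $\mathbf u=(\mathbf u_{j,i})$ are released.

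(2) **Fair signs.** For $j\ne k$, generate $S_{j,i}$ by first drawing an independent indicator $\xi_{j,i}$ with mean $2\beta_j$. If $\xi_{j,i}=1$, draw a fair sign. Otherwise, draw from the residual distribution. This is possible because both values of $S_{j,i}$ have probability at least $\beta_j$, and the law of $\xi$ does not involve the data.

By (6) and (9), coordinate $i$ has at least $2ML$ fair signs, except with probability $e^{-t}$. When it does, divide the first $2ML$ of them into $M$ groups of size $2L$, and divide $\mathbf z_i$ into $M$ independent $\mathcal{CN}(0,2\tau\mathbf I_2)$ parts. Each group then contributes a term $\sqrt{L+\tau}\,\mathbf W$ as in Lemma 1. All these terms are independent given $(\mathbf H,\mathbf u,\xi)$.

(3) **Gaussian noise.** Replace the conditional law of each $\mathbf W$ by its mixture from Lemma 1. This changes the output law by at most $4dMe^{-r}=4de^{-t}$ in total variation. Let $J$ record which groups draw from the Gaussian component.

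Fix a coordinate that has $M$ groups, and condition only on $\xi$. The groups involve disjoint sets of users, so their indicators in $J$ are independent, each with mean at least $1-\theta$. By (6), at least $(1-2\theta)M$ groups are Gaussian, except with probability $e^{-2\theta^2M}\le e^{-t}$.

Let $\mathcal B$ be the event that some coordinate has too few fair signs or too few Gaussian groups. Then $\Pr(\mathcal B)\le2de^{-t}$. Moreover, $\mathbb Ee^{\|\mathbf a_i\|^2/2}\le4$ gives $\Pr(\kappa^2>2t)\le4de^{-t}\le\eta/2$. By Markov's inequality, with probability at least $1-\eta$ the channel satisfies

$$\Pr(\mathcal B\mid\mathbf H)\le4de^{-t}/\eta\qquad\text{and}\qquad0<\kappa^2\le2t. \tag{10}$$

Neither condition involves the data. Fix such an $\mathbf H$.

(4) **Privacy accounting.** Condition also on $(\mathbf u,\xi,J)$ outside $\mathcal B$. In every coordinate, the Gaussian groups supply white noise whose variance per real dimension is at least

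$$(1-2\theta)M(L+\tau)\ge V\triangleq(1-2\theta)^2(\Lambda+\nu).$$

These noises are independent across coordinates and independent of all other terms. Put $\alpha=\kappa/\sqrt V$ and $Y_i=\alpha S_{k,i}+G_i$, with independent standard normal $G_i$. Then $\mathbf a_iY_i/\alpha$ equals $S_{k,i}\mathbf a_i$ plus Gaussian noise of variance at most $V$ in every real direction. So $(\mathbf X_i)$ can be generated from $(Y_i)$ by adding independent terms that do not involve user $k$'s data.

Changing user $k$'s data moves the mean of its sign vector by at most $\Delta=2\gamma_kC$. Lemma 2 applies with $e^\theta\alpha\Delta c_\delta=\epsilon_k$. By (4) and (10), $\alpha^2=\mathcal O(1/(At^4))$, so $p\le e^{-t}$ for $A$ large enough.

Now average over $(\mathbf u,\xi,J)$ given $\mathbf H$, and undo the replacement made in step (3). We obtain Definition 1 at level $\epsilon_k$, with additive term at most

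$$0.6\,\delta+4de^{-t}+\frac{4de^{-t}}\eta+(1+e)\,4de^{-t}\le0.6\,\delta+\frac{23de^{-t}}\eta\le\delta.$$

This completes the proof. ∎

### C. Comparison with the stated guarantee

For the comparison we take $\sigma_d^2=1-2/\pi$, the usual distortion variance of a one-bit quantizer.

**Corollary 1.** *(Privacy scaling) Let Assumption 1 hold. Fix $d$, $C$, $\mathrm{SNR}$ and a common noise level $\sigma_j=\sigma$, and put $\beta=\Phi(-C/\sigma)$. Let $K\to\infty$, with $K^{-c}\le\delta\le1/2$ for a fixed $c>0$. Each of the following holds with probability tending to one over $\mathbf H$.*

*(i) The scheme is $(\epsilon_k,\delta)$-LDP for user $k$, with $\epsilon_k=\mathcal O\big(\kappa\sqrt{\log(1/\delta)/K}\big)$.*

*(ii) If the subcarriers fade independently and $d>1/\beta$, it is $(\epsilon_k^\star,\delta)$-LDP, with $\epsilon_k^\star$ exactly as in (2).*

*(iii) Under flat fading, it is $(a\epsilon_k^\star,\delta)$-LDP for any fixed $a>1/\sqrt\beta$.*

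*Proof:* Take $\eta=1/K$. Then $t=\mathcal O(\log K)$ and $\Lambda=(K-1)\beta$, so (4) holds for large $K$. Also $\epsilon_k\to0$ in probability. This proves (i).

In case (ii), $|h_{j,\min}|^2$ is exponential with mean $1/(2d)$, and $\kappa\le\sqrt2\,|h_{k,\max}|$. The law of large numbers gives $\epsilon_k/\epsilon_k^\star\le(1+\zeta)/\sqrt{d\beta}+o(1)$ in probability. In case (iii), the mean is $1$ and $\kappa=|h_{k,\max}|$, so the ratio tends to $(1+\zeta)/\sqrt\beta$. In both cases, choose $\zeta$ small enough. ∎

For example, when $C=\sigma$, part (ii) covers every $d\ge7$.

## IV. Numerical Results

The failure in Theorem 1(a) can be quantified without simulation. The threshold test shows that, for every $K$, any valid privacy level at $\delta=10^{-3}$ satisfies

$$\epsilon\ge\log\frac{\Phi(1)-\Phi(-10)-\delta}{\Phi(-1)+\Phi(-10)}>1.66.$$

| $K$ | 50 | 100 | 1,000 | 10,000 |
|---|---|---|---|---|
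| Level asserted by (3) | 1.07 | 0.76 | 0.24 | 0.08 |
| Lower bound on the true level | 1.66 | 1.66 | 1.66 | 1.66 |

The values of $C$, $E_s$, $\delta$ and $\sigma_m^2$ are those of the experiments in [1]. The output laws are continuous in $\mathbf H$ in total variation, so each violation persists on an open set of channels.

## V. Conclusion & Future Work

The guarantee in [1, Theorem 1] fails for unfavorable channel phases, at very high SNR, and when the other users' signs are nearly deterministic. Its $\mathcal O(1/\sqrt K)$ scaling nevertheless holds for typical Rayleigh channels under condition (4), because the interference contains Gaussian noise that perfect CSI cannot remove. Theorem 2 is a large-system result: we have not optimized $A$, and it does not certify networks of a few dozen users. It remains open how far the threshold $At^5$ can be lowered while keeping the leading constant in (5).
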